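\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Bcont}{\mathfrak{B}_{\rm cont}}
\newcommand{\Lw}{\mathfrak{L}^{\mathtt{w}}}
\newcommand{\Lun}{\Lambda_{\rm un}}
\newcommand{\der}{\tfrac{d}{dt}}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\Large\bf Extending storage functions from the controllable part:
an elementary proof of a theorem of Karikalan, Belur and Abdulrazak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
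A linear behavior is called dissipative when it has a quadratic storage
function, of any sign. Karikalan, Belur and Abdulrazak showed that a behavior
is dissipative exactly when its controllable part is, provided that its
uncontrollable poles are unmixed and that dissipativity is strict at infinite
frequency. Their proof studies the Jordan structure of a Hamiltonian matrix in
an indefinite inner product.

We give a short proof by elementary matrix algebra. A rank-one correction of a
storage function of the controllable part yields another storage function and
moves one closed-loop eigenvalue onto the imaginary axis. After finitely many
corrections, a Sylvester equation and a Lyapunov inequality extend the storage
function to the whole behavior. The proof needs no Hamiltonian matrix, no
spectral factorization and no existence theorem for Riccati equations. It keeps
the strictness assumption, and uses unmixing only to exclude uncontrollable
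poles on the imaginary axis.
\end{abstract}

\section{Introduction}

For a controllable linear system, the existence of a storage function can be
decided from the transfer matrix \cite{WT98}. An uncontrollable system has
trajectories that the transfer matrix does not see, and one has to ask whether
they can destroy dissipativity. This question was studied for single-input
single-output systems in \cite{CWB03} and for strictly dissipative systems in
\cite{PB08}. Passivity, where the storage function must be nonnegative, is a
different problem and is treated in \cite{Hug17}.

In this paper we reprove the main result of Karikalan, Belur and Abdulrazak
\cite[Theorem 3.2]{KBA11}. It says that dissipativity passes from the
controllable part to the whole behavior under two assumptions: the
uncontrollable poles are \emph{unmixed}, meaning that none is the negative of
another or of itself, and the supply rate is strictly positive at infinite
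frequency. The proof in \cite{KBA11} starts from a solution of the Algebraic
Riccati Equation (ARE) of the controllable part. It deduces that the imaginary
eigenvalues of a Hamiltonian matrix have even partial multiplicities, transfers
this property to the Hamiltonian matrix of the whole system, obtains a neutral
invariant subspace from the theory in \cite{GLR05}, and shows that this
subspace is a graph.

In state space terms the question concerns the Algebraic Riccati Inequality
(ARI) of an uncontrollable pair, and unmixing is known there as
sign-controllability. The closest results are those of Faibusovich \cite{Fai87}
and Scherer \cite{Sch91,Sch95}; see \cite{FP02,Fer05} for the positive real
lemma. A standard device in this area is to write the unknown in blocks
according to the Kalman decomposition, so that the off-diagonal block is
governed by a Sylvester equation. We use this device too. The difficulty is
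that the Sylvester equation may have no solution. One can avoid this by
choosing a solution of the controllable ARE with a suitable closed-loop
spectrum, but that calls on the existence and classification theory for such
solutions \cite{Wil71,LR95}.

Our contribution is to do without that theory. We start from the storage
function that the hypothesis provides, and we keep only the inequality. An
explicit rank-one correction then moves the closed-loop eigenvalues, one at a
time, onto the imaginary axis (Lemma \ref{lem:center}), where they cannot
resonate with any uncontrollable pole. Thus the imaginary eigenvalues, which
cause most of the work in \cite{KBA11}, are the ones we aim for, and their
Jordan structure plays no role. The only results quoted in the proof are the
state representation of a behavior and the solvability criterion for the
Sylvester equation.

Several ingredients have precedents. Rank-one perturbations of an ARE solution
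along left eigenvectors of the closed-loop matrix are studied by Dilip and
Pillai \cite{DP19}. Shifting one eigenvalue by a rank-one term is a classical
device, found in Brauer \cite{Bra52}. A purely imaginary closed-loop spectrum
is known to occur at the analytic center of the passivity inequality
\cite{BMNV19}; that center is defined under strict feasibility, which is not
available here. Finally, our proof needs only that no uncontrollable pole be
imaginary. We do not claim this weaker hypothesis as new: a
Kalman--Yakubovich--Popov lemma under it, also resting on a Sylvester equation
and a Lyapunov inequality, appears for instance in \cite[Lemma 9.3]{Sch26}.

\section{Preliminaries}\label{sec:prelim}

This section fixes the notation, which mostly follows \cite{KBA11}, and states
the two textbook results that we use. We write $X^*$ for the conjugate
transpose of $X$, $\sigma(X)$ for its spectrum, $|\cdot|$ for the Euclidean
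norm and $j\R$ for the imaginary axis. Matrix blocks are allowed to be empty.

\subsection{Behaviors}

A behavior $\B\in\Lw$ is the set of smooth solutions
$w:\R\to\R^{\mathtt{w}}$ of $R(\der)w=0$, where $R$ is a real polynomial matrix
of full row rank. Its \emph{uncontrollable poles} are the $\lambda\in\C$ at
which $R(\lambda)$ loses rank. They form a finite set $\Lun$, closed under
complex conjugation. The \emph{controllable part} $\Bcont$ is the largest
controllable sub-behavior of $\B$. It has the same input/output partitions and
transfer matrices as $\B$. See \cite{PW98} for these notions.

\subsection{Quadratic differential forms and storage functions}

A quadratic differential form (QDF) is a finite sum
$Q_\Psi(w)=\sum_{k,l}(w^{(k)})^T\Psi_{kl}\,w^{(l)}$ with real coefficient
matrices. Let $\Sigma$ be a real symmetric matrix. The behavior $\B$ is
\emph{$\Sigma$-dissipative} if some QDF, called a \emph{storage function},
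satisfies
\begin{equation}\label{eq:diss}
\der Q_\Psi(w)\leqslant w^T\Sigma w\qquad\text{for all }w\in\B .
\end{equation}
No sign condition is imposed on $Q_\Psi$. Storage functions that depend on
hidden variables are covered in Remark \ref{rem:latent}.

\subsection{State representations}

The next proposition is the observable realization of a behavior, written in
Kalman form.

\begin{prop}[see \cite{PW98,RW97}]\label{prop:iso}
Let $\B\in\Lw$ have an input/output partition $w=(w_1,w_2)$ with proper
transfer matrix $G$, and let $D=G(\infty)$. Then $\B$ has a real representation
\[
\der x=Ax+Bw_1,\qquad w_2=Cx+Dw_1,
\]
in which $x$ is observable, that is, $x=P(\der)w$ for a polynomial matrix $P$,
and
\begin{equation}\label{eq:kalman}
x=\begin{bmatrix}x_c\\x_u\end{bmatrix},\qquad
A=\begin{bmatrix}A_c&A_{cu}\\0&A_u\end{bmatrix},\qquad
B=\begin{bmatrix}B_c\\0\end{bmatrix}
\end{equation}
with $(A_c,B_c)$ controllable. Moreover $\sigma(A_u)=\Lun$, and $\Bcont$
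consists of the trajectories with $x_u=0$.
\end{prop}

\subsection{Linear matrix equations}

\begin{prop}[Sylvester; see {\cite[Theorem 4.4.6]{HJ91}}]\label{prop:sylv}
Let $S$ and $T$ be square matrices such that $\lambda+\mu\neq0$ for all
$\lambda\in\sigma(S)$ and $\mu\in\sigma(T)$. Then $SX+XT=Z$ has a unique
solution $X$ for every $Z$.
\end{prop}

A familiar consequence is that, if a real matrix $T$ has no imaginary
eigenvalue, then
\begin{equation}\label{eq:lyap}
T^*Y_0+Y_0T<0\quad\text{for some Hermitian }Y_0 .
\end{equation}
Indeed, a change of basis acts on \eqref{eq:lyap} by congruence, so we may
take $T=\diag(T_-,T_+)$ with $\sigma(T_-)$ in the open left half plane and
$\sigma(T_+)$ in the open right half plane. Solve
$T_\pm^*Y_\pm+Y_\pm T_\pm=-I$. The solutions are Hermitian by uniqueness, and
$Y_0=\diag(Y_-,Y_+)$ satisfies \eqref{eq:lyap}.

\section{Dissipativity of a behavior and of its controllable part}

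In this section we state the main result, translate it into a Riccati
inequality, and prove the lemma on which the proof rests.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\Sigma\in\R^{\mathtt{w}\times\mathtt{w}}$ be symmetric. Let $\B\in\Lw$
have an input/output partition $w=(w_1,w_2)$ with proper transfer matrix $G$,
and let $D=G(\infty)$. Assume that
\begin{enumerate}
\item[\rm(i)] $\Lun\cap j\R=\emptyset$;
\item[\rm(ii)] $\Gamma:=\begin{bmatrix}I\\D\end{bmatrix}^T\Sigma
\begin{bmatrix}I\\D\end{bmatrix}>0$.
\end{enumerate}
Then $\B$ is $\Sigma$-dissipative if and only if $\Bcont$ is
$\Sigma$-dissipative.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 3.2]{KBA11}. There
$\Sigma=\diag(I_{\mathtt m},J_{pq})$ for a signature matrix $J_{pq}$, and
$G=W_2W_1^{-1}$ is read off from an image representation $w_1=W_1(\der)\ell$,
$w_2=W_2(\der)\ell$ of $\Bcont$. So (ii) is the assumption
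$I_{\mathtt m}+D^TJ_{pq}D>0$ made there. The unmixing assumption
$\Lun\cap-\Lun=\emptyset$ implies (i), because an imaginary $\lambda\in\Lun$
would give $-\lambda=\bar\lambda\in\Lun$.
\end{remark}

\subsection{Storage functions and the Riccati inequality}

Take the representation of Proposition \ref{prop:iso}. The supply rate is a
quadratic form in $(x,w_1)$ whose $w_1$-block is $\Gamma>0$. Completing the
square gives a real matrix $L$ and a real symmetric matrix $Q$ with
\[
w^T\Sigma w=|v|^2+x^TQx,\qquad v:=\Gamma^{1/2}w_1+Lx .
\]
From now on we use $v$ as the input. This amounts to a state feedback and an
invertible change of input, so it preserves the form \eqref{eq:kalman}, the
block $A_u$ and the controllability of $(A_c,B_c)$. We keep the letters $A$ and
$B$ for the new matrices, so that $\der x=Ax+Bv$.

For Hermitian $K$ define
\[
\Ric(K):=Q-A^*K-KA-KBB^*K .
\]
Expanding the square shows that, along every trajectory,
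\begin{equation}\label{eq:square}
w^T\Sigma w-\der\,(x^*Kx)=|v-B^*Kx|^2+x^*\Ric(K)\,x .
\end{equation}
Partition
$Q=\left[\begin{smallmatrix}Q_c&Q_{cu}\\Q_{cu}^*&Q_u\end{smallmatrix}\right]$
as in \eqref{eq:kalman}, and let $\Ric_c$ be the map formed in the same way
from $(A_c,B_c,Q_c)$. On $\Bcont$, identity \eqref{eq:square} holds with $x_c$,
$B_c$ and $\Ric_c$ in place of $x$, $B$ and $\Ric$.

The first lemma is the known fact that storage functions are state functions
\cite{TW97}. We include a direct proof.

\begin{lemma}\label{lem:state}
If $\Bcont$ is $\Sigma$-dissipative, then $\Ric_c(K)\geqslant0$ for some real
symmetric $K$.
\end{lemma}

\begin{proof}
By the state equations, a storage function of $\Bcont$ can be written as a
real quadratic form $V(x_c,v,\dots,v^{(k)})$. The values of
$x_c,v,\dots,v^{(k+1)}$ at $t=0$ can be prescribed freely. In \eqref{eq:diss},
$v^{(k+1)}$ occurs only in the term $(\partial V/\partial v^{(k)})\,v^{(k+1)}$.
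A linear function that is bounded above vanishes, so $V$ does not depend on
$v^{(k)}$. Repeating this down to $k=0$ gives $V=x_c^TKx_c$ with $K$ real
symmetric. Now take $x_c(0)$ arbitrary and $v(0)=B_c^TKx_c(0)$ in
\eqref{eq:square}.
\end{proof}

\subsection{Moving the closed-loop eigenvalues to the imaginary axis}

A given storage function of $\Bcont$ need not extend to $\B$; see Example
\ref{ex:one}. The next lemma replaces it by one that does. We allow complex
Hermitian matrices so that the eigenvalues can be treated one at a time.

\begin{lemma}\label{lem:center}
Let $(A_c,B_c)$ be controllable. If $\Ric_c(K)\geqslant0$ has a Hermitian
solution, then it has one for which all eigenvalues of $F:=A_c+B_cB_c^*K$ lie
on $j\R$.
\end{lemma}

\begin{proof}
Let $K$ be a solution, and suppose that $z^*F=\lambda z^*$ with $z\neq0$ and
$a:=\re\lambda\neq0$. If $z^*B_c$ were zero, then $z^*A_c=\lambda z^*$,
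contrary to controllability. So we can scale $z$ to have $|B_c^*z|=1$. Put
\[
K':=K-a\,zz^* .
\]
For every Hermitian $\Delta$ we have
\begin{equation}\label{eq:increment}
\Ric_c(K+\Delta)=\Ric_c(K)-F^*\Delta-\Delta F-\Delta B_cB_c^*\Delta .
\end{equation}
Hence $K'$ is again a solution:
\[
\Ric_c(K')=\Ric_c(K)+a(\bar\lambda+\lambda)\,zz^*-a^2zz^*
=\Ric_c(K)+a^2zz^*\geqslant0 .
\]
Its closed-loop matrix $F'=F-aB_cB_c^*zz^*$ agrees with $F$ on the
$F$-invariant hyperplane $\ker z^*$, and $z^*F'=(\lambda-a)z^*$. So $F'$ has
the same eigenvalues as $F$, counted with algebraic multiplicity, except that
one copy of $\lambda$ is replaced by $\lambda-a\in j\R$. After at most
$\dim x_c$ such steps, all the eigenvalues are imaginary.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\noindent\textbf{If part.}
Let $\Bcont$ be $\Sigma$-dissipative. By Lemmas \ref{lem:state} and
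\ref{lem:center}, there is a Hermitian $K_c$ such that $\Ric_c(K_c)\geqslant0$
and $F=A_c+B_cB_c^*K_c$ has only imaginary eigenvalues. Consider
\[
K=\begin{bmatrix}K_c&X\\X^*&Y\end{bmatrix},\qquad Y=Y^* .
\]
By \eqref{eq:kalman}, the blocks of the Hermitian matrix $\Ric(K)$ are
\begin{align}
\Ric(K)_{11}&=\Ric_c(K_c),\notag\\
\Ric(K)_{12}&=(Q_{cu}-K_cA_{cu})-(F^*X+XA_u),\label{eq:12}\\
\Ric(K)_{22}&=(Q_u-A_{cu}^*X-X^*A_{cu}-X^*B_cB_c^*X)-(A_u^*Y+YA_u).
\label{eq:22}
\end{align}
Every eigenvalue of $F^*$ is imaginary and, by (i), no eigenvalue of $A_u$ is.
So Proposition \ref{prop:sylv} gives an $X$ for which \eqref{eq:12} vanishes.
With this $X$ fixed, take $Y_0$ from \eqref{eq:lyap} for $T=A_u$, and put
$Y=\tau Y_0$ with $\tau>0$ so large that \eqref{eq:22} is positive
semidefinite. Then $\Ric(K)\geqslant0$, and \eqref{eq:square} gives
\[
\der\,(x^*Kx)\leqslant w^T\Sigma w\qquad\text{for all }w\in\B .
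\]
Since $x$ is real, $x^*Kx=x^T(\re K)x$, where the entrywise real part $\re K$
is symmetric. Since $x=P(\der)w$, this is a QDF in $w$. Thus $\B$ is
$\Sigma$-dissipative.

\medskip
\noindent\textbf{Only if part.}
As $\Bcont\subseteq\B$, a storage function of $\B$ is also one of $\Bcont$.
\hfill$\square$

\medskip
The storage function just constructed is a static function of an observable
state. So the proof also yields \cite[Corollary 4.1]{KBA11}.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, the following are equivalent.
\begin{enumerate}
\item $\Bcont$ is $\Sigma$-dissipative.
\item Some QDF in $w$ is a storage function of $\B$.
\item There are an observable state $x$ of $\B$ and a real symmetric $K$ such
that $x^TKx$ is a storage function of $\B$.
\end{enumerate}
\end{corollary}

The two remarks below complete the comparison with \cite{KBA11}. Each quotes a
classical result on controllable systems that was not needed above.

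\begin{remark}[Hidden variables]\label{rem:latent}
Definition 3.1 of \cite{KBA11} also admits storage functions $Q_\Psi(\ell)$,
where $\ell$ is the possibly unobservable latent variable of a representation
$R_1(\der)w=R_2(\der)\ell$. Theorem \ref{thm:main} holds with this definition
as well. For the only if part, add the equations of $\Bcont$ to the
representation.

For the if part, suppose that $\Bcont$ has such a representation and storage
function. It suffices to show that $\Bcont$ is dissipative in the sense of
\eqref{eq:diss}. Let $M$ be the matrix of an observable image representation of
$\Bcont$. By \cite[Section 5]{WT98}, dissipativity in that sense is equivalent
to
\begin{equation}\label{eq:freq}
M(j\omega)^*\Sigma M(j\omega)\geqslant0\qquad\text{for all }\omega\in\R .
\end{equation}
If a polynomial row $p$ satisfies $pR_2=0$, then $(pR_1)(\der)$ annihilates
$\Bcont$, so $pR_1M=0$. Hence $R_1M=R_2N$ for a rational matrix $N$. If
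$j\omega\neq0$ is not a pole of $N$ and $c$ is a complex vector, then
$w=\re(e^{j\omega t}M(j\omega)c)$ and $\ell=\re(e^{j\omega t}N(j\omega)c)$ form
a periodic solution of the representation. Integrating the dissipation
inequality over a period gives \eqref{eq:freq} at these $\omega$. Continuity
gives it at the finitely many others.
\end{remark}

\begin{remark}[The Riccati equation]\label{rem:are}
When $\Lun$ is unmixed, (ii) holds and $\Bcont$ is dissipative, the proof in
\cite{KBA11} also produces a Hermitian solution of $\Ric(K)=0$. We recover
this by doubling the step in Lemma \ref{lem:center}. As in \cite{KBA11}, start
from a solution of $\Ric_c(K_c)=0$; for a controllable pair one exists whenever
$\Ric_c(K_c)\geqslant0$ has a real symmetric solution \cite{Wil71}. By
\eqref{eq:increment}, the correction $-2a\,zz^*$ leaves $\Ric_c(K_c)$
unchanged, and it replaces $\lambda$ by $\lambda-2a=-\bar\lambda$. If
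$\lambda\in-\Lun$, then $-\bar\lambda$ lies in $\Lun$ and hence outside
$-\Lun$. So finitely many steps give $\sigma(F)\cap-\Lun=\emptyset$.
Proposition \ref{prop:sylv} now provides $X$ making \eqref{eq:12} vanish and,
by unmixing, a unique and therefore Hermitian $Y$ making \eqref{eq:22} vanish.
\end{remark}

\section{Examples}

The first example shows why Lemma \ref{lem:center} is needed. The second shows
that neither assumption of Theorem \ref{thm:main} can simply be dropped. In
both, $\Sigma=\diag(1,-1)$ and dissipativity is meant in the sense of
\eqref{eq:diss}.

\begin{example}\label{ex:one}
Let
\[
\der x_c=-5x_c+w_1,\qquad \der x_u=-3x_u,\qquad w_2=4x_c+x_u .
\]
Here $\Lun=\{-3\}$, $\Gamma=1$ and $v=w_1$. For real $K_c$, $X$ and $Y$,
\[
\Ric(K)=\begin{bmatrix}(K_c-2)(8-K_c)&(8-K_c)X-4\\
(8-K_c)X-4&6Y-1-X^2\end{bmatrix}.
\]
The storage function $8x_c^2$ of $\Bcont$ has no extension $x^TKx$ to $\B$:
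for $K_c=8$, the first row of $\Ric(K)$ is $[\,0\ \ {-4}\,]$ whatever $X$ and
$Y$ are. Its closed-loop matrix is $F=3$, and one step of Lemma
\ref{lem:center} gives $K_c=5$ and $F=0$. With $X=4/3$ and $Y=25/54$ we obtain
\[
w_1^2-w_2^2-\der\Big(5x_c^2+\tfrac83x_cx_u+\tfrac{25}{54}x_u^2\Big)
=\Big(w_1-5x_c-\tfrac43x_u\Big)^2+9x_c^2\geqslant0 .
\]
\end{example}

\begin{example}
Let $w_1$ be free and $\der w_2=0$. Then (ii) holds, but $\Lun=\{0\}$. The
controllable part, $w_2=0$, has the storage function zero. The constant
trajectory $(0,1)$ violates \eqref{eq:diss} for every QDF.

Next let $\der x=-x$ and $w_2=w_1+x$. Then (i) holds, but $\Gamma=0$. The
controllable part, $w_2=w_1$, again has the storage function zero. By the
argument of Lemma \ref{lem:state}, a storage function of $\B$ would have the
form $\kappa x^2$. Then \eqref{eq:diss} reads
$-2\kappa x^2\leqslant-2w_1x-x^2$, which fails for $x=1$ and large $w_1$.
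\end{example}

\section{Concluding remarks}

We proved that a behavior with no imaginary uncontrollable poles, whose supply
rate is strictly positive at infinite frequency, is dissipative exactly when
its controllable part is. This includes the theorem of \cite{KBA11} for unmixed
poles. The proof is a finite construction. From any storage function of the
controllable part it makes at most $\dim x_c$ rank-one corrections, and then
solves one Sylvester equation and one Lyapunov inequality. The corrections
involve only $(A_c,B_c,Q_c)$. Hence one corrected storage function extends to
every behavior that has the given controllable part and satisfies the two
assumptions.

\end{document}
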